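\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{An Accelerated Proximal ADMM with Exactly Optimal Residual Bounds\\ from Approximate KKT Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhao, Li and Sun solve a conic programming (CP) model of optimal decentralized control (ODC) by a Halpern-accelerated proximal alternating direction method of multipliers (PADMM). After $N$ steps its residual is at most $R/N$, where $R$ is the distance to a Karush--Kuhn--Tucker (KKT) point. Already for a stable system with two states, such a point may be very far away or may not exist. We replace it by an arbitrary approximate KKT point, with infeasibility $\delta$ and complementarity gap $\eps$, at distance $R$. We then determine the smallest residual that $N$ black-box PADMM steps can guarantee, exactly, as a function of $(\delta,\eps,R)$. Its square lies between $\delta^2+R^2/N^2+\eps/N$ and $\delta^2+\pi^2R^2/(4N^2)+\pi\eps/N$, and the earlier theorem is the case $\delta=\eps=0$. The Halpern iteration is optimal for every $\eps$ when $\delta=0$, but not in general. For $\delta>0$ the optimum is attained by a new explicit acceleration, which solves the same subproblems and stores a fixed number of vectors. The matching lower bound holds for all deterministic methods.
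\end{abstract}

\section{Introduction}\label{sec1}
In power networks, vehicle formations and other interconnected systems, each controller observes only its own subsystem. The resulting ODC problem is nonconvex. A standard remedy is to require a block diagonal Lyapunov matrix, which turns the $\mathcal H_2$-guaranteed cost problem into a semidefinite program \cite{Geromel,Ma}. For large systems this program is solved by splitting methods.

Yang, Zhao, Li and Sun \cite{YZLS} observed that one PADMM step $u\mapsto J(u)$ is a resolvent of the KKT operator in a suitable norm $\|\cdot\|_\cS$. They applied the Halpern iteration \cite{Halpern}
\begin{equation}\label{hal}
u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}F(u^k),\qquad F=(1-\rho)I+\rho J,\quad \rho\in(0,2].
\end{equation}
Using Lieder's estimate \cite{Lieder} (see also Kim \cite{Kim}), they proved that $\|u^k-F(u^k)\|_\cS\le 2\|u^0-u^*\|_\cS/(k+1)$ for every KKT point $u^*$ \cite[Theorem 3.6]{YZLS}. For the best choice $\rho=2$, the residual in the $N$th step therefore satisfies
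\begin{equation}\label{old}
\|u^{N-1}-J(u^{N-1})\|_\cS\le \|u^0-u^*\|_\cS/N.
\end{equation}

This result has been developed in several directions. Sun, Yuan, Zhang and Zhao \cite{SYZZ} allowed semidefinite proximal terms and obtained an asymptotic $o(1/N)$ rate from the iteration in \cite{BN}. Majorized, inexact and restarted versions are studied in \cite{ZLZ}, \cite{YLHLT} and \cite{LCYW,DLY}. Park and Ryu \cite{PR22} showed that no deterministic black-box method improves the constant in \eqref{old}. Chen et al.\ \cite{CSYZZ} proved exact optimality among linear-span methods built on the linearized ADMM for linear programming.

These bounds depend on the distance to an exact solution. In semidefinite programming that distance can be enormous or infinite while good approximate solutions lie close to $u^0$. Less is known in this situation. Liu, Ryu and Yin \cite{LRY} gave a rate of approximate convergence for the unaccelerated iteration without fixed points. The closest earlier work is that of Park and Ryu \cite{PR23}. They proved that the Halpern residual approaches the minimal displacement vector at the rate $\mathcal O(1/N)$, up to a logarithmic factor, provided that this vector is attained. This does not cover a feasible problem whose optimal value is not attained.

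In this paper the reference point is arbitrary. We measure its quality by the two errors that conic solvers monitor: infeasibility and the complementarity gap. In operator terms, it is a point of the $\eps$-enlargement of Burachik, Iusem and Svaiter \cite{BIS}. Monteiro and Svaiter \cite{MS} used such points to describe the ergodic output of the ADMM. Here they appear in the hypothesis, and the conclusion bounds the exact residual.

\subsection{Main Contribution}
For $0<\alpha\le\pi/(2N)$ and $\gamma>0$, put
\begin{equation}\label{Theta}
\lambda:=\frac{\cosh\gamma-\cos\alpha}{\sinh\gamma},\qquad
\Theta(\alpha,\gamma):=\frac{\delta^2+\lambda^2R^2+2\lambda\tanh(N\gamma)\,\eps}{\sin^2(N\alpha)},\qquad
V_N(\delta,\eps,R):=\inf_{\alpha,\gamma}\sqrt{\Theta(\alpha,\gamma)}.
\end{equation}
\begin{itemize}
\item[i)] For each $(\alpha,\gamma)$ we construct an accelerated PADMM whose squared residual in the $N$th step is at most $\Theta(\alpha,\gamma)$. The bound holds for all approximate KKT points at once, and no solution has to exist (Theorem \ref{upper}). The bound \eqref{old} is a limiting case.
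\item[ii)] We prove that $V_N(\delta,\eps,R)$ is the exact minimax residual of deterministic black-box methods, for all $N\ge2$, $R>0$ and $\delta,\eps\ge0$ (Theorem \ref{main}).
\item[iii)] We obtain a convergence rate for every feasible CP model of the ODC problem. On a family of two-state systems our bound is smaller than \eqref{old} by an unbounded factor.
\end{itemize}
Section \ref{sec2} recalls the CP model and gives an instance without KKT points. Section \ref{sec3} presents the algorithm and its rate, and Section \ref{sec4} proves the lower bound. Section \ref{sec5} compares the results with \eqref{old}, and Section \ref{sec6} concludes. One computation is deferred to Appendix \ref{appA}.

\medskip
\noindent\textbf{Notation.}
\begin{itemize}
\item For a self-adjoint positive definite $\cS$ on a Euclidean space $\cU$, we write $\ip{u}{z}_\cS=\ip{u}{\cS z}$ and $\|u\|_\cS^2=\ip{u}{u}_\cS$. The normal cone of a convex set $\Gamma$ is $\mathcal N_\Gamma$.
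\item For $d\in\mathbb R^3$, $u\in\cU$ and $\eta\in\cU^3$, we write $d\otimes u=(d^{(1)}u,d^{(2)}u,d^{(3)}u)$, $d\cdot\eta=\sum_i d^{(i)}\eta^{(i)}$ and $\|\eta\|_\cS^2=\sum_i\|\eta^{(i)}\|_\cS^2$. Also $e_3=(0,0,1)$.
\item The coordinates of $\mathbb R^N$ are numbered $0,\dots,N-1$.
\end{itemize}

\section{Optimal decentralized control problem}\label{sec2}
We recall the model of \cite{Ma,YZLS} and then show that its standing assumptions do not provide a KKT point.

\subsection{The CP model}
Consider a linear system with $n$ states and $m$ inputs. Its state and input matrices lie in a polytope with vertices $(A^i,B_2^i)$, $i=1,\dots,M$. Let $B_1$ be the disturbance matrix and let $C,D$ be the output matrices. The standing assumptions are $C^\top D=0$, $D^\top D\succ0$, stabilizability and detectability. The model is
\begin{equation}\label{sdp}
\begin{aligned}
\min\ \ &\ip{C^\top C}{W_1}+\ip{D^\top D}{W_3}\\
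\text{s.t.}\ \ &A^iW_1+W_1(A^i)^\top-B_2^iW_2^\top-W_2(B_2^i)^\top+B_1B_1^\top\preceq0,\quad i=1,\dots,M,\\
&W=\begin{bmatrix}W_1&W_2\\W_2^\top&W_3\end{bmatrix}\succeq0,\qquad W_1,\ W_2\ \text{block diagonal}.
\end{aligned}
\end{equation}
A feasible $W$ with $W_1\succ0$ defines the decentralized gain $W_2^\top W_1^{-1}$. Collect $W$ and the $M$ slack matrices in a vector $x$. Then \eqref{sdp} and its dual become
\begin{equation}\label{cp}
\min\{\ip rx\mid \cA x+b=0,\ x\in\Gamma\},\qquad
\max\{-\ip b\xi\mid \cA^*\xi+v=r,\ v\in\Gamma\},
\end{equation}
where $\Gamma$ is a product of positive semidefinite cones and $r\in\Gamma$. Let $\cU$ be the space of triples $u=(v,\xi,x)$. The KKT points are the zeros of the maximally monotone operator
\begin{equation}\label{kkt}
\cT(u):=\big(\mathcal N_\Gamma(v)+x,\ \ b+\cA x,\ \ r-\cA^*\xi-v\big).
\end{equation}

\subsection{A model whose KKT points are distant or absent}
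\begin{example}\label{ex}
Let $n=m=2$ and $M=1$, with blocks of size one. For $\kappa\in[0,1]$ take
\[
A^1=\begin{bmatrix}-\frac12&1\\0&-\frac12\end{bmatrix},\quad B_2^1=\diag(1,0),\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}\diag(\kappa,1)\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\I_2\end{bmatrix}.
\]
The standing assumptions hold because $A^1$ is stable. With $W_1=\diag(w_1,w_2)$ and $W_2=\diag(l_1,l_2)$, the cost is $\kappa^2w_1+w_2+\operatorname{tr}W_3$ and the matrix inequality is
\begin{equation}\label{exlmi}
\begin{bmatrix}w_1+2l_1&-w_2\\-w_2&w_2-1\end{bmatrix}\succeq0 .
\end{equation}
This forces $w_2>1$. For $t\ge1$, the matrix $W(t)=\diag(t(1+1/t)^2,\,1+1/t,\,0,\,0)$ is feasible. Its cost is at most $1+5/t$ whenever $\kappa t\le1$. The multiplier $\diag(0,1)$ for \eqref{exlmi}, with dual slack $\diag(\kappa^2,0,1,1)$ for $W$, is dual feasible and has value $1$.

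If $\kappa=0$, the infimum is $1$ and is not attained, so there is no KKT point. If $\kappa>0$, the cost is coercive on the feasible set and Slater's condition holds, so KKT points exist. Comparison with $W(1/\kappa)$ shows that they satisfy $w_2-1\le5\kappa$. By \eqref{exlmi}, they also satisfy $w_1+2l_1\ge1/(5\kappa)$.
\end{example}

\section{An accelerated PADMM for the CP model}\label{sec3}
We first describe the PADMM step and the reference points. We then construct the acceleration and prove its rate.

\subsection{PADMM and approximate KKT points}
Fix $\sigma>0$ and self-adjoint positive definite operators $\cS_1,\cS_2$. Let
\[
\mathcal L_\sigma(v,\xi;x)=\ip b\xi+\ip x{\cA^*\xi+v-r}+\tfrac\sigma2\|\cA^*\xi+v-r\|^2 .
\]
One PADMM step maps $u=(v,\xi,x)$ to $J(u)=(\bar v,\bar\xi,\bar x)$, where
\begin{equation}\label{padmm}
\begin{aligned}
\bar v&=\argmin_{v'\in\Gamma}\ \mathcal L_\sigma(v',\xi;x)+\tfrac12\|v'-v\|^2_{\cS_1},\\
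\bar x&=x+\sigma(\cA^*\xi+\bar v-r),\\
\bar\xi&=\argmin_{\xi'}\ \mathcal L_\sigma(\bar v,\xi';\bar x)+\tfrac12\|\xi'-\xi\|^2_{\cS_2}.
\end{aligned}
\end{equation}
This covers both the two-block and the symmetric Gauss--Seidel versions in \cite{YZLS}.

\begin{prop}[{\cite[Proposition 3.2]{YZLS}}]\label{ppa}
We have $J=(\cS+\cT)^{-1}\cS$, where
\[
\cS=\begin{pmatrix}\cS_1&0&0\\0&\sigma\cA\cA^*+\cS_2&\cA\\0&\cA^*&\sigma^{-1}I\end{pmatrix}\succ0 .
\]
\end{prop}
In particular, $\cS(u-J(u))\in\cT(J(u))$. Hence $\|u-J(u)\|_\cS$ bounds the distance from $0$ to $\cT(J(u))$ in the norm $\|\cdot\|_{\cS^{-1}}$.

\begin{defn}\label{def}
Let $\delta,\eps\ge0$. A point $y\in\cU$ is a \emph{$(\delta,\eps)$-solution} if there is $w\in\cU$ with $\|w\|_\cS\le\delta$ and
\begin{equation}\label{enl}
\ip{q-\cS w}{z-y}\ge-\eps\qquad\text{for all } z\in\cU,\ q\in\cT(z).
\end{equation}
\end{defn}
Condition \eqref{enl} says that $\cS w$ belongs to the $\eps$-enlargement of $\cT$ at $y$ \cite{BIS}. Every KKT point is a $(0,0)$-solution. The next elementary lemma explains the two errors.

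\begin{lemma}\label{approx}
Every $y=(v,\xi,x)$ with $v,x\in\Gamma$ is a $(\delta,\eps)$-solution for \eqref{kkt}, with
\[
\delta=\|(0,\ b+\cA x,\ r-\cA^*\xi-v)\|_{\cS^{-1}},\qquad \eps=\ip vx .
\]
If $y$ is primal and dual feasible, then $\delta=0$ and $\eps=\ip rx+\ip b\xi$ is its duality gap.
\end{lemma}
\begin{proof}
Define $w$ by $\cS w=(0,b+\cA x,r-\cA^*\xi-v)$. Let $z=(v',\xi',x')$, and let $q\in\cT(z)$ have first block $s+x'$ with $s\in\mathcal N_\Gamma(v')$. Since $\Gamma$ is a self-dual cone, we have $v',-s\in\Gamma$ and $\ip s{v'}=0$. The terms containing $\cA$ or $x'$ cancel, and
\[
\ip{q-\cS w}{z-y}=\ip{s+x}{v'-v}=\ip{-s}v+\ip x{v'}-\ip xv\ge-\ip xv .
\]
For feasible $y$, substitute $v=r-\cA^*\xi$ and $\cA x=-b$.
\end{proof}

\subsection{Acceleration of the PADMM step}
In the rest of this section and in Section \ref{sec4}, $\cT$ may be any maximally monotone operator, with $J=(\cS+\cT)^{-1}\cS$.

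Fix $N\ge1$, $\alpha\in(0,\pi/(2N)]$ and $\gamma>0$, and let $\lambda$ be as in \eqref{Theta}. The coefficients of the method come from the unit vectors
\[
p_k:=\frac{\big(\sin((N-k)\alpha),\ \cos((N-k)\alpha),\ -\sinh(k\gamma)\big)}{\cosh(k\gamma)}\in\mathbb R^3,\qquad k=0,\dots,N,
\]
which lie on a rhumb line of the sphere. For $0\le k<N$ put
\[
d_k:=p_k-p_{k+1},\qquad \omega_k:=d_k^{(1)},\qquad \Omega_k:=\omega_0+\dots+\omega_k,\qquad \Omega_{-1}:=0 .
\]

\begin{prop}\label{path}
The following statements hold.
\begin{itemize}
\item[(a)] $\ip{d_k}{p_k+p_{k+1}}=0$ and $\|d_k\|^2=2\lambda\ip{d_k}{e_3}>0$.
\item[(b)] $\Omega_{N-1}=\sin(N\alpha)$ and $\sum_{k<N}\|d_k\|^2=2\lambda\tanh(N\gamma)$.
\item[(c)] $\omega_k>0$, and $\chi_k:=\|d_k\|^2/\omega_k$ is nonincreasing in $k$.
\end{itemize}
\end{prop}
\begin{proof}
Write $c_k=\cosh(k\gamma)$ and $s_k=\sin((N-k)\alpha)$. The first identity in (a) holds because $\|p_k\|=\|p_{k+1}\|=1$. The addition formulas give
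\[
\ip{d_k}{e_3}=\frac{\sinh\gamma}{c_kc_{k+1}},\qquad
\|d_k\|^2=2-2\ip{p_k}{p_{k+1}}=\frac{2(\cosh\gamma-\cos\alpha)}{c_kc_{k+1}},
\]
which proves the second. Part (b) follows from (a) and $\sum_kd_k=p_0-p_N$.

Since $N\alpha\le\pi/2$, the sequence $s_k$ is nonnegative and strictly decreasing, while $c_k$ increases. Thus $\omega_k=s_k/c_k-s_{k+1}/c_{k+1}>0$. Moreover $\chi_k=2(\cosh\gamma-\cos\alpha)/q_k$, where $q_k=s_kc_{k+1}-s_{k+1}c_k>0$. For $1\le k<N$,
\[
q_k-q_{k-1}=s_k(c_{k+1}+c_{k-1})-c_k(s_{k+1}+s_{k-1})=2s_kc_k(\cosh\gamma-\cos\alpha)\ge0 .\qedhere
\]
\end{proof}

\begin{algorithm}[H]
\caption{The rhumb-line accelerated PADMM}\label{alg}
Choose $N$, $\alpha$, $\gamma$ and $u^0\in\cU$. Set $\hat u^0=u^0$, $g^{-1}=0$ and $\eta^0=0\in\cU^3$. For $k=0,\dots,N-1$, compute
\begin{align*}
\bar u^k&=J(u^k), & g^k&=u^k-\bar u^k,\\
\hat g^k&=(\Omega_kg^k-\Omega_{k-1}g^{k-1})/\omega_k, & \eta^{k+1}&=\eta^k+d_k\otimes\hat g^k,
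\end{align*}
and, if $k<N-1$,
\[
\hat u^{k+1}=u^0-\frac{2\,d_{k+1}\cdot\eta^{k+1}}{\|d_{k+1}\|^2},\qquad
u^{k+1}=\frac{\Omega_ku^k+\omega_{k+1}\hat u^{k+1}}{\Omega_{k+1}} .
\]
Return $\bar u^{N-1}$.
\end{algorithm}

\begin{remark}
An iteration consists of one step \eqref{padmm} and a fixed number of vector operations. The operators $\cS_1,\cS_2$ and the penalty $\sigma$ do not change, so the factorizations and the lifting technique of \cite[Section 4]{YZLS} apply as they are.
\end{remark}

We can now prove the rate. As in \cite{Lieder,Kim}, we add weighted monotonicity inequalities between consecutive iterates. In addition, we compare every iterate with the reference point.

\begin{thm}\label{upper}
Algorithm \ref{alg} satisfies, for all $\delta,\eps\ge0$ and every $(\delta,\eps)$-solution $y$,
\[
\sin^2(N\alpha)\,\|u^{N-1}-J(u^{N-1})\|_\cS^2\le\delta^2+\lambda^2\|u^0-y\|_\cS^2+2\lambda\tanh(N\gamma)\,\eps .
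\]
\end{thm}
\begin{proof}
Let $w$ be as in Definition \ref{def}, and put
\[
\hat y^k:=\hat u^k-\hat g^k,\qquad E_k:=\ip{g^k-w}{\bar u^k-y}_\cS+\eps,\qquad \hat E_k:=\ip{\hat g^k-w}{\hat y^k-y}_\cS+\eps .
\]
Since $\cS g^k\in\cT(\bar u^k)$, condition \eqref{enl} and monotonicity give
\begin{equation}\label{two}
E_k\ge0\quad(k\ge0),\qquad \ip{g^k-g^{k-1}}{\bar u^k-\bar u^{k-1}}_\cS\ge0\quad(k\ge1).
\end{equation}
We have $\hat E_0=E_0$. For $k\ge1$, the updates give
\[
\omega_k\hat g^k=\Omega_kg^k-\Omega_{k-1}g^{k-1},\qquad \omega_k\hat y^k=\Omega_k\bar u^k-\Omega_{k-1}\bar u^{k-1}.
\]
Expanding the inner product and using $\omega_k=\Omega_k-\Omega_{k-1}$, we obtain
\[
\omega_k\hat E_k=\Omega_kE_k-\Omega_{k-1}E_{k-1}+\frac{\Omega_k\Omega_{k-1}}{\omega_k}\ip{g^k-g^{k-1}}{\bar u^k-\bar u^{k-1}}_\cS .
\]
By \eqref{two}, $\sum_{i\le k}\omega_i\hat E_i\ge\Omega_kE_k\ge0$ for every $k<N$. Set $\chi_N=0$. Summation by parts and Proposition \ref{path}(c) yield
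\begin{equation}\label{abel}
\sum_{k<N}\|d_k\|^2\hat E_k=\sum_{k<N}(\chi_k-\chi_{k+1})\sum_{i\le k}\omega_i\hat E_i\ge0 .
\end{equation}

Next define
\[
\zeta^k:=\lambda e_3\otimes(u^0-y)-p_k\otimes w-\eta^k\in\cU^3,\qquad k=0,\dots,N .
\]
Then $\zeta^k-\zeta^{k+1}=d_k\otimes(\hat g^k-w)$. By Proposition \ref{path}(a) and the definition of $\hat u^k$,
\[
d_k\cdot(\zeta^k+\zeta^{k+1})=\|d_k\|^2(u^0-y)-2\,d_k\cdot\eta^k-\|d_k\|^2\hat g^k=\|d_k\|^2(\hat y^k-y).
\]
Hence $\|\zeta^k\|_\cS^2-\|\zeta^{k+1}\|_\cS^2=\|d_k\|^2(\hat E_k-\eps)$. Summing over $k$ and using \eqref{abel} and Proposition \ref{path}(b), we get
\[
\|\zeta^N\|_\cS^2\le\|\zeta^0\|_\cS^2+2\lambda\tanh(N\gamma)\,\eps .
\]
The vectors $p_0$ and $e_3$ are orthonormal, so $\|\zeta^0\|_\cS^2=\lambda^2\|u^0-y\|_\cS^2+\|w\|_\cS^2$. Since $p_N^{(1)}=0$, the first component of $\zeta^N$ equals $-\sum_{k<N}\omega_k\hat g^k=-\sin(N\alpha)\,g^{N-1}$. The claim follows.
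\end{proof}

\begin{remark}
The proof uses only \eqref{two} and $\cS\succeq0$. It therefore also covers the semi-proximal ADMM for general two-block convex problems, under the conditions of \cite[Proposition B.1]{YZLS}.
\end{remark}

The Halpern iteration is a limit of Algorithm \ref{alg}, and it inherits the bound for $\delta=0$.

\begin{cor}\label{halcor}
Suppose that a $(0,\eps)$-solution $y$ satisfies $\|u^0-y\|_\cS\le R$, where $R>0$. Then the iteration \eqref{hal} with $\rho=2$ satisfies, for every $N\ge1$,
\[
\|u^{N-1}-J(u^{N-1})\|_\cS\le h:=\frac{R+\sqrt{R^2+4N\eps}}{2N}\le\frac RN+\sqrt{\frac\eps N}.
\]
Moreover $V_N(0,\eps,R)\le h$.
\end{cor}
\begin{proof}
Fix $s>0$, put $\gamma=s\alpha$ and let $\alpha\downarrow0$. Then $d_k/\alpha\to(1,0,s)$. Hence $\omega_k/\Omega_k\to1/(k+1)$ and $\ip{d_i}{d_k}/\|d_k\|^2\to1$. As $J$ is continuous, the iterates of Algorithm \ref{alg} converge, and their limits satisfy
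\[
\hat u^{k+1}=u^0-2\sum_{i\le k}\hat g^i=u^0-2(k+1)g^k,\qquad (k+2)u^{k+1}=u^0+(k+1)(u^k-2g^k).
\]
This is \eqref{hal} with $\rho=2$. Also $\lambda/\alpha\to(1+s^2)/(2s)$, so for $\delta=0$,
\[
\Theta(\alpha,s\alpha)\to\frac{(1+s^2)^2R^2}{4s^2N^2}+\frac{(1+s^2)\eps}N .
\]
Choose $s^2=R/(2Nh-R)$, so that $(1+s^2)R=2Nhs^2$. Since $\eps=Nh^2-Rh$, the limit equals $s^2h^2+(1+s^2)h^2-2s^2h^2=h^2$. Both claims follow from Theorem \ref{upper} and \eqref{Theta}.
\end{proof}

For $\eps=0$ this is \eqref{old}. The other values of $\rho$ in \cite[Theorem 3.6]{YZLS} follow by replacing $J$ with $I-\frac\rho2(I-J)$, which is again a resolvent with the same fixed points.

\section{A matching lower bound}\label{sec4}
An \emph{$N$-step method} receives $u^0$ and chooses points $z^0,\dots,z^{N-1}$. Each $z^k$ is an arbitrary deterministic function of the earlier answers $J(z^0),\dots,J(z^{k-1})$. The method may know $N,\delta,\eps,R$ and $\cS$, but it has no other access to $\cT$. Changing the inner product, we assume in the proofs that $\cS=I$.

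\subsection{A family of hard operators}
Let $\psi\in\mathbb R^N$ have positive entries, and let $\beta>0$ and $a\ge0$. Let $L$ be the strictly lower triangular matrix with $L_{ji}=\psi_i/\psi_j$ for $i<j$. For $g\in\mathbb R^N$ define
\[
\ell(g):=\beta+\ip\psi g,\qquad Y_\pm(g):=\beta\,(1/\psi_j)_{j<N}+(L-L^\top)g\pm a\,\ell(g)\,\psi .
\]
In terms of the partial sums
\begin{equation}\label{PQ}
P_j:=\beta+\sum_{i<j}\psi_ig_i,\qquad Q_j:=\pm aP_N-\sum_{i\ge j}g_i/\psi_i,\qquad 0\le j\le N,
\end{equation}
we have $\ell(g)=P_N$ and
\begin{equation}\label{Yj}
Y_\pm(g)_j=P_j/\psi_j+\psi_jQ_{j+1}=P_{j+1}/\psi_j+\psi_jQ_j .
\end{equation}
This family is suggested by the Schur parametrization of isometric Hessenberg matrices \cite{Gragg}. For constant $\psi$ and $a=0$, it corresponds to the signed cyclic shift of \cite{PR22}. The next proof uses the resisting oracle technique of \cite{Nem,PR22}.

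\begin{lemma}\label{chain}
Let $w\in\mathbb R^N$, and put $\delta=\|w\|$, $R=\|Y_-(w)\|$ and $\eps=a\,\ell(w)^2$. Suppose that $\dim\cU\ge2N$. For every $u^0$ and every $N$-step method, there is a maximally monotone $\cT$ with a $(\delta,\eps)$-solution at distance $R$ from $u^0$ such that
\[
\|z^k-J(z^k)\|\ge\beta/\|\psi\|,\qquad k=0,\dots,N-1 .
\]
\end{lemma}
\begin{proof}
The linear part $L-L^\top+a\psi\psi^\top$ of $Y_+$ is monotone. Hence $I+Y_+$ has an inverse $G$ defined on $\mathbb R^N$. We claim that, for $0\le k<N$ and $s\in\mathbb R^N$,
\begin{equation}\label{zero}
s_j=0\ \text{ for all } j\ge k\quad\Longrightarrow\quad \ell(G(s))=0\ \text{ and }\ G(s)_j=0\ \text{ for all } j>k .
\end{equation}
Let $g=G(s)$. By \eqref{Yj}, $s_j=P_{j+1}/\psi_j+\psi_jQ_{j+1}$. Since $s_{N-1}=0$ and $Q_N=aP_N$ with $a\ge0$, we get $P_N=Q_N=0$. Suppose that $j>k$ and $P_{j+1}=Q_{j+1}=0$. Then $P_j=-\psi_jg_j$ and $Q_j=-g_j/\psi_j$, so
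\[
0=s_{j-1}=-(\psi_j/\psi_{j-1}+\psi_{j-1}/\psi_j)\,g_j .
\]
Thus $g_j=P_j=Q_j=0$. Downward induction proves \eqref{zero}.

For a linear isometry $U:\mathbb R^N\to\cU$, define
\[
\cT(z):=\{Ug\mid Y_+(g)=U^*(z-u^0)\}.
\]
This operator is monotone because $Y_+$ is. For any $z$, the vector $g=G(U^*(z-u^0))$ satisfies $Ug\in\cT(z-Ug)$. Therefore $I+\cT$ is onto, $\cT$ is maximal by Minty's theorem, and
\begin{equation}\label{res}
z-J(z)=U\,G(U^*(z-u^0)).
\end{equation}
Let $y=u^0+UY_-(w)$. If $Ug\in\cT(z)$, the skew symmetry of $L-L^\top$ gives
\[
\ip{Ug-Uw}{z-y}=\ip{g-w}{Y_+(g)-Y_-(w)}=a\big(\ell(g)^2-\ell(w)^2\big)\ge-\eps .
\]
So $y$ is a $(\delta,\eps)$-solution at distance $R$ from $u^0$, for every choice of $U$.

We choose the columns $U_0,\dots,U_{N-1}$ of $U$ while the method runs. When $z^k$ is announced, take a unit vector $U_k$ orthogonal to $U_0,\dots,U_{k-1}$ and to $z^0-u^0,\dots,z^k-u^0$. These are at most $2N-1$ conditions. With this rule, the coordinates $j\ge k$ of $U^*(z^k-u^0)$ vanish. By \eqref{zero} and \eqref{res}, the answer $J(z^k)$ depends only on $U_0,\dots,U_k$, so it is consistent with all later choices. Finally, $g=G(U^*(z^k-u^0))$ satisfies $\ip\psi g=-\beta$ by \eqref{zero}. Hence $\|z^k-J(z^k)\|=\|g\|\ge\beta/\|\psi\|$.
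\end{proof}

The data can be chosen so that this lower bound meets Theorem \ref{upper}. The verification is in Appendix \ref{appA}.

\begin{lemma}\label{tight}
Let $0<N\alpha<\pi/2$, $\gamma>0$ and $\cos\alpha\cosh\gamma\le1$. Write $\theta_j=(N-j)\alpha$, and set
\begin{gather*}
a=\frac{1-\cos\alpha\cosh\gamma}{\cosh\gamma-\cos\alpha},\qquad \beta=\frac1{\cos\theta_0},\qquad
\psi_j=\frac1{\sqrt{\cos\theta_j\cos\theta_{j+1}}},\\
w_j=\frac1{\psi_j}\left(\frac{\cosh((j+1)\gamma)}{\cos\theta_{j+1}}-\frac{\cosh(j\gamma)}{\cos\theta_j}\right).
\end{gather*}
Then $a\ge0$ and
\[
\sin^2(N\alpha)\,\beta^2/\|\psi\|^2=\|w\|^2+\lambda^2\|Y_-(w)\|^2+2\lambda\tanh(N\gamma)\,a\,\ell(w)^2 .
\]
\end{lemma}

\subsection{The minimax residual}
\begin{thm}\label{main}
Let $N\ge2$, $R>0$, $\delta,\eps\ge0$ and $u^0\in\cU$. Consider all maximally monotone operators on $\cU$ that have a $(\delta,\eps)$-solution $y$ with $\|u^0-y\|_\cS\le R$.
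\begin{itemize}
\item[(a)] If $\delta>0$, then $\Theta$ has a minimizer. With these parameters, Algorithm \ref{alg} satisfies
\[
\|u^{N-1}-J(u^{N-1})\|_\cS\le V_N(\delta,\eps,R)
\]
for every such operator.
\item[(b)] If $\delta=0$, the iteration \eqref{hal} with $\rho=2$ satisfies the same bound, and
\[
V_N(0,\eps,R)=\frac{R+\sqrt{R^2+4N\eps}}{2N}.
\]
\item[(c)] If $\dim\cU\ge2N$, then for every $N$-step method there is such an operator with
\[
\min_{k<N}\|z^k-J(z^k)\|_\cS\ge V_N(\delta,\eps,R).
\]
\end{itemize}
\end{thm}
\begin{proof}
\emph{Case 1: $\delta=0$.} Let $h$ be as in Corollary \ref{halcor}. In Lemma \ref{chain}, take $\psi=(1,\dots,1)$, $w=0$, $\beta=\sqrt N h$ and $a=\eps/(Nh^2)$. Since $Nh^2=Rh+\eps$, we have $a\in[0,1)$ and
\[
a\,\ell(0)^2=\eps,\qquad \|Y_-(0)\|=(1-a)Nh=R,\qquad \beta/\|\psi\|=h .
\]
So no $N$-step method guarantees less than $h$ in dimension at least $2N$. Applying this to Algorithm \ref{alg} and using Theorem \ref{upper} gives $V_N(0,\eps,R)\ge h$. Together with Corollary \ref{halcor}, this proves (b) and the case $\delta=0$ of (c).

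\emph{Case 2: $\delta>0$.} We first locate a minimizer. Note that
\[
\partial_\alpha\lambda=\frac{\sin\alpha}{\sinh\gamma}>0,\qquad \partial_\gamma\lambda=\frac{\cos\alpha\cosh\gamma-1}{\sinh^2\gamma}.
\]
Hence $\partial_\gamma\Theta>0$ wherever $\cos\alpha\cosh\gamma>1$. Since $\alpha\le\pi/4$, it suffices to minimize over $\cosh\gamma\le\sqrt2$. On a sublevel set of $\Theta$, the inequality $\Theta\ge\delta^2/\sin^2(N\alpha)$ keeps $\alpha$ away from $0$. The inequality $\Theta\ge R^2(1-\cos\alpha)^2/\sinh^2\gamma$ then keeps $\gamma$ away from $0$. So a minimizer $(\alpha_*,\gamma_*)$ exists, and (a) follows from Theorem \ref{upper}.

The minimizer satisfies $\cos\alpha_*\cosh\gamma_*\le1$. It also satisfies $N\alpha_*<\pi/2$, because $\partial_\alpha\Theta>0$ at $\alpha=\pi/(2N)$. Thus it is an interior point of the parameter domain. Write $\Theta=\ip f{\mathbf t}$, where
\[
\mathbf t=(\delta^2,R^2,\eps),\qquad f(\alpha,\gamma)=\frac{\big(1,\ \lambda^2,\ 2\lambda\tanh(N\gamma)\big)}{\sin^2(N\alpha)} .
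\]
Then $\mathbf t$ is orthogonal to $\partial_\alpha f$ and $\partial_\gamma f$ at $(\alpha_*,\gamma_*)$.

Take the data of Lemma \ref{tight} at $(\alpha_*,\gamma_*)$, and put $\mathbf t_*=(\|w\|^2,\|Y_-(w)\|^2,a\,\ell(w)^2)$. Apply Lemma \ref{chain} to Algorithm \ref{alg} with arbitrary parameters $(\alpha,\gamma)$. By Theorem \ref{upper} and Lemma \ref{tight},
\[
\ip{f(\alpha,\gamma)}{\mathbf t_*}\ge\beta^2/\|\psi\|^2=\ip{f(\alpha_*,\gamma_*)}{\mathbf t_*}>0 .
\]
So $\mathbf t_*$ is nonzero and is also orthogonal to $\partial_\alpha f$ and $\partial_\gamma f$ at $(\alpha_*,\gamma_*)$.

These two derivatives are linearly independent. Indeed, the first entry of $\partial_\alpha f$ is nonzero and that of $\partial_\gamma f$ is zero. Moreover $\partial_\gamma f\ne0$: its second entry is nonzero if $\partial_\gamma\lambda\ne0$, and its third entry is positive otherwise. Hence $\mathbf t$ and $\mathbf t_*$ are parallel. Both are nonnegative and nonzero, so $\mathbf t=c^2\mathbf t_*$ for some $c>0$.

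Finally, apply Lemma \ref{chain} with $(c\beta,cw)$ in place of $(\beta,w)$. This multiplies $Y_-(w)$ and $\ell(w)$ by $c$, so the instance has exactly the prescribed $\delta$, $\eps$ and $R$. The square of its lower bound is $c^2\beta^2/\|\psi\|^2=\Theta(\alpha_*,\gamma_*)$. This proves (c).
\end{proof}

One choice of parameters is nearly optimal for all reference points at once.

\begin{cor}\label{simple}
For $N\ge2$, $R>0$ and $\delta,\eps\ge0$,
\[
\delta^2+\frac{R^2}{N^2}+\frac\eps N\ \le\ V_N(\delta,\eps,R)^2\ \le\ \delta^2+\frac{\pi^2R^2}{4N^2}+\frac{\pi\eps}N .
\]
The right-hand side bounds the squared residual of Algorithm \ref{alg} with $\alpha=\pi/(2N)$ and $\cosh\gamma=1/\cos\alpha$. These parameters do not depend on $(\delta,\eps,R)$.
\end{cor}
\begin{proof}
For the stated parameters, $\sin(N\alpha)=1$ and $\lambda=\sin\alpha\le\pi/(2N)$. This gives the upper bound. For any $(\alpha,\gamma)$, the first entry of $f$ is at least $1$. By Theorem \ref{main}(b) with $\eps=0$, the second is at least $1/N^2$. Letting $R\downarrow0$ in the same formula shows that the third is at least $1/N$.
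\end{proof}

\section{Comparison with the earlier bound}\label{sec5}
We first apply the results to the ODC model. We then show that the Halpern iteration cannot replace Algorithm \ref{alg} when $\delta>0$.

\subsection{Rates for feasible ODC models}
\begin{cor}
Suppose that \eqref{sdp} is feasible. Then the difference $\Delta$ between the two optimal values in \eqref{cp} is finite, and \eqref{hal} with $\rho=2$ satisfies
\[
\limsup_{N\to\infty}N\,\|u^{N-1}-J(u^{N-1})\|_\cS^2\le\Delta .
\]
\end{cor}
\begin{proof}
Since $r\in\Gamma$, the point $(v,\xi)=(r,0)$ is dual feasible. So $\Delta$ is finite. By Lemma \ref{approx}, a $(0,\eps)$-solution exists for every $\eps>\Delta$. Apply Corollary \ref{halcor} and let $\eps\downarrow\Delta$.
\end{proof}

Consider Example \ref{ex} with $u^0=0$ and with $\sigma,\cS_1,\cS_2$ fixed. Then $\cS$ does not depend on $\kappa$. If $\kappa t\le1$, the matrix $W(t)$ and the dual point given there form a $(0,5/t)$-solution of norm $\mathcal O(t)$. With $t=N^{1/3}$, Corollary \ref{halcor} gives
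\[
\|u^{N-1}-J(u^{N-1})\|_\cS=\mathcal O(N^{-2/3})\qquad\text{whenever } \kappa^3N\le1,
\]
with a constant independent of $\kappa$. For $\kappa>0$, the right-hand side of \eqref{old} is at least a constant multiple of $1/(\kappa N)$. The ratio of the two bounds is therefore unbounded as $\kappa\downarrow0$.

For $\kappa=0$, our bound holds for all $N$, while the rate $\mathcal O(1/N)$ is false for \eqref{hal}. Indeed, \eqref{hal} gives
\[
(k+1)(u^k-u^0)=-\sum_{j<k}(j+1)\big(u^j-F(u^j)\big).
\]
That rate would make $\{u^k\}$ bounded, and any cluster point would be a KKT point.

\subsection{The Halpern iteration is not optimal in general}
Let $N\ge3$, $\cU=\mathbb R^2$ and $\cS=I$. For small $\theta>0$, let $\cT$ be $\tan\theta$ times a rotation by a right angle. Then $F=2J-I$ is a rotation by the angle $2\theta$. Take $\|u^0\|=\varrho:=3/((N^2+2)\theta^2)$. The iteration \eqref{hal} gives $u^{N-1}=\frac1N\sum_{j<N}F^ju^0$, whose residual is $\varrho\sin(N\theta)/N$.

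The point $(1-1/\varrho)u^0$ is a $(\delta,0)$-solution at distance $1$ from $u^0$, with $\delta=(\varrho-1)\tan\theta$. As $\theta\downarrow0$,
\[
\frac{\varrho^2\sin^2(N\theta)}{N^2}-\delta^2=2\varrho\theta^2-\frac{N^2+2}3\varrho^2\theta^4+o(1)\ \longrightarrow\ \frac3{N^2+2}.
\]
On the other hand, the parameters of Corollary \ref{simple} give
\[
V_N(\delta,0,1)^2-\delta^2\le\sin^2\frac\pi{2N}<\frac3{N^2+2}.
\]
The last inequality is $1/4<3/11$ for $N=3$, and it follows from $\sin s\le s$ for $N\ge4$. So for small $\theta$ the Halpern residual exceeds $V_N(\delta,0,1)$.

\section{Conclusions and future work}\label{sec6}
We extended the rate theorem of \cite{YZLS} from exact to arbitrary approximate KKT points. We also determined the optimal residual exactly as a function of distance, infeasibility and complementarity gap.

Two questions remain. First, Algorithm \ref{alg} needs $N$ in advance. Running it from $u^0$ with $N=2,4,8,\dots$ removes this requirement at the price of a factor less than four in the number of steps, but we do not know the best constants for an unknown horizon. Second, the lower bound treats the PADMM step as the resolvent of a general monotone operator. It does not exclude faster methods that use the structure of the Lyapunov inequalities in \eqref{sdp}.

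\appendix
\section{Proof of Lemma \ref{tight}}\label{appA}
We compute $w$ and $y:=Y_-(w)$ in closed form, and then show that $w_j^2+\lambda^2y_j^2$ telescopes. Put
\[
\mu=\cos\tfrac\alpha2\sinh\tfrac\gamma2,\quad \nu=\sin\tfrac\alpha2\cosh\tfrac\gamma2,\quad
\mu'=\cos\tfrac\alpha2\cosh\tfrac\gamma2,\quad \nu'=\sin\tfrac\alpha2\sinh\tfrac\gamma2,\quad
a'=\frac{2\mu\nu}{\mu^2+\nu^2}.
\]
The half-angle formulas give
\begin{equation}\label{half}
\begin{gathered}
2(\mu^2+\nu^2)=\lambda\sinh\gamma,\qquad a=\frac{\nu^2-\mu^2}{\mu^2+\nu^2},\qquad 2(\mu\mu'+\nu\nu')=\sinh\gamma,\\
4\mu\nu=\sin\alpha\sinh\gamma,\qquad \sin^2\alpha\cosh\gamma+4(\nu^2-\mu^2)\sin^2\tfrac\alpha2=4\nu^2 .
\end{gathered}
\end{equation}
For a given $j<N$, write $\theta=(N-j-\frac12)\alpha$ and $\tau=(j+\frac12)\gamma$. Then $\theta_j=\theta+\alpha/2$ and $\theta_{j+1}=\theta-\alpha/2$. Expanding around these midpoints gives
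\begin{equation}\label{wj}
w_j/\psi_j=\cos\theta_j\cosh((j+1)\gamma)-\cos\theta_{j+1}\cosh(j\gamma)=2(\mu\cos\theta\sinh\tau-\nu\sin\theta\cosh\tau).
\end{equation}

Let $P_j,Q_j$ be the sums \eqref{PQ} for $g=w$, with the minus sign. By the definition of $w$, we have $P_j=\cosh(j\gamma)/\cos\theta_j$. In particular $\ell(w)=\cosh(N\gamma)$. We claim that
\[
Q_j=-a\cos\theta_j\cosh(j\gamma)-a'\sin\theta_j\sinh(j\gamma).
\]
At $j=N$ the right-hand side is $-aP_N$, as required. Its increment from $j$ to $j+1$ is
\[
2(a'\nu-a\mu)\cos\theta\sinh\tau-2(a\nu+a'\mu)\sin\theta\cosh\tau .
\]
Since $a'\nu-a\mu=\mu$ and $a\nu+a'\mu=\nu$, this equals $w_j/\psi_j$ by \eqref{wj}. The claim follows.

Averaging the two expressions in \eqref{Yj}, we obtain
\begin{align*}
\frac{y_j}{\psi_j}&=\frac{P_j+P_{j+1}}{2\psi_j^2}+\frac{Q_j+Q_{j+1}}2\\
&=\big((1-a)\mu'+a'\nu'\big)\cos\theta\cosh\tau-\big((1+a)\nu'+a'\mu'\big)\sin\theta\sinh\tau\\
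&=\frac2\lambda\big(\mu\cos\theta\cosh\tau-\nu\sin\theta\sinh\tau\big),
\end{align*}
where the last step uses the first line of \eqref{half}. Together with \eqref{wj}, this gives
\begin{equation}\label{sq}
w_j^2+\lambda^2y_j^2=4\psi_j^2\big[(\mu^2\cos^2\theta+\nu^2\sin^2\theta)\cosh2\tau-\mu\nu\sin2\theta\sinh2\tau\big].
\end{equation}

Now define $\Lambda_j:=\sin\alpha\tan\theta_j\cosh(2j\gamma)+\lambda a\sinh(2j\gamma)$ for $0\le j\le N$. The product formulas give
\begin{equation}\label{tan}
\tan\theta_j=\tfrac12\psi_j^2(\sin2\theta+\sin\alpha),\qquad \tan\theta_{j+1}=\tfrac12\psi_j^2(\sin2\theta-\sin\alpha),\qquad \psi_j^{-2}=\cos^2\theta-\sin^2\tfrac\alpha2 .
\end{equation}
Since $2\lambda a\sinh\gamma=4(\nu^2-\mu^2)$, it follows that
\begin{align*}
\Lambda_j-\Lambda_{j+1}={}&\psi_j^2\Big[\sin^2\alpha\cosh\gamma-4(\nu^2-\mu^2)\big(\cos^2\theta-\sin^2\tfrac\alpha2\big)\Big]\cosh2\tau\\
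&-\psi_j^2\sin\alpha\sinh\gamma\,\sin2\theta\sinh2\tau .
\end{align*}
By the second line of \eqref{half}, this equals \eqref{sq}. Summing over $j$ yields
\[
\|w\|^2+\lambda^2\|y\|^2=\Lambda_0-\Lambda_N=\sin\alpha\tan(N\alpha)-2\lambda\tanh(N\gamma)\,a\,\ell(w)^2 .
\]
Finally, \eqref{tan} gives $\psi_j^2\sin\alpha=\tan\theta_j-\tan\theta_{j+1}$, so $\|\psi\|^2=\tan(N\alpha)/\sin\alpha$. Hence $\sin^2(N\alpha)\,\beta^2/\|\psi\|^2=\sin\alpha\tan(N\alpha)$, which completes the proof. \qed

\end{document}
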